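\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\title{\Large\bf Nash equilibrium of the $N$-player silent duel:\\[2mm]
unique for two classes of players,\\[2mm] but not always for three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $N$-player silent duel every player selects a level of performance,
is eliminated with a probability that grows with this level, and wins if his
level is the highest to survive. Hilhorst and Appert-Rolland found a symmetric
Nash equilibrium of the zero-sum game between identical players.
Here each player has his own elimination probability, required only to increase
continuously and strictly from $0$ to $1$, and his own consolation prize,
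nonnegative and smaller than the winner's, which is paid if nobody survives.
We show that an equilibrium always exists and that identical players
always use identical strategies in it. If the players fall into at most two
classes of identical players, of any sizes, then there is exactly one
mixed-strategy equilibrium. When one of the classes consists of a single player
we give it in closed form up to two constants. The number two cannot be
raised: we construct a zero-sum game of three unequal players that has two
equilibria with different expected gains.
\end{abstract}

\newpage

\section{Introduction}

Contests in which a better performance must be paid for by a greater chance of
failure occur in sports, in research, and in finance. Their simplest model is
the silent duel \cite{dresher1961,karlin1959}, one of the few discontinuous
games for which an equilibrium is known exactly for any number of identical
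players. Such a solution predicts the players' behavior only if the game has no
other equilibria, and real competitors are seldom identical. We address both
points in this paper.

We consider players $j=1,\ldots,N$, with $N\geq2$. Player $j$ is characterized
by a {\it risk curve\,} $p_j$, which is a continuous and strictly increasing
function on $[0,1]$ with $p_j(0)=0$ and $p_j(1)=1$, and by a
{\it consolation prize\,} $c_j\in[0,1)$. These assumptions are in force
throughout. The rules are as follows.

1. Unseen by the others, each player $j$ selects a level $x_j\in[0,1]$.

2. The players are eliminated independently, $j$ with probability $p_j(x_j)$.

3. The survivor with the highest level receives $1$ and all other players
receive $0$. A tie is decided by a fair draw.

4. If there is no survivor, each player $j$ receives $c_j$.

When $\sum_jc_j=1$ the total payoff is constant and we call the game
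{\it zero-sum.} Two players belong to the same {\it class\,} if they have the
same risk curve and the same consolation prize. A {\it strategy\,} of player
$j$ is an arbitrary Borel probability measure $\mu_j$ on $[0,1]$. An
{\it equilibrium\,} is a profile $(\mu_1,\ldots,\mu_N)$ in which each strategy
is a best reply to the others.

For $p_j(x)=x$ and $c_j=1/N$ this is, up to an affine change of the payoffs,
the game of Hilhorst and Appert-Rolland \cite{hilhorst2017}. They proved that
one obtains an equilibrium by giving every player the density
\begin{equation}
f_*(x)=\big[N^2(1-x)^{2N-1}(N-x)^{N-2}\big]^{-\frac1{N-1}},
\qquad 0\leq x\leq\tfrac N{N+1}\,.
\label{fstar}
\end{equation}
We will prove the following two statements.

\begin{theorem}\label{thm1}
The game has an equilibrium, and in every equilibrium players of the same class
use the same strategy. If there are at most two classes, then the game has
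exactly one equilibrium.
\end{theorem}

\begin{theorem}\label{thm2}
Let $N=3$ and $c_1=c_2=c_3=c\in[0,\frac13]$. There are risk curves for which
the game has two equilibria that give player $3$ different expected gains.
\end{theorem}

By Theorem \ref{thm1} the game of Ref.~\cite{hilhorst2017} has no equilibrium,
symmetric or not, besides (\ref{fstar}), and uniqueness persists when any
number of its players are replaced by players of an arbitrary second class. The
two risk curves need not be smooth and may cross infinitely often.
Theorem \ref{thm2}, which includes the zero-sum case $c=\frac13$, shows that
the bound on the number of classes is the best possible.

The next two subsections relate these statements and their proofs to earlier
work.

\subsection{Silent duels}

The two-player zero-sum duel is classical, also for unequal players with smooth
curves \cite{karlin1959}. Appert-Rolland {\it et al.}~\cite{appert2017} solved
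a two-player version with a head start; their risk curves have flat pieces and
fall outside our assumptions.

For $N$ identical players without consolation the equilibrium is due to
Sakaguchi \cite{sakaguchi1978} and its uniqueness to Henig and O'Neill
\cite{henig1992}. Alpern and Howard \cite{alpern2019}, whose account of this
history we follow, extended (\ref{fstar}) to every common consolation prize
$c\in[0,1)$ and proved uniqueness among {\it symmetric\,} profiles. Abraham
\cite{abraham2023} studied a variant with a penalty for elimination, where for
more than two players uniqueness again refers to symmetric profiles.

The closest work on more than two unequal players is that of Presman and Sonin
\cite{presman2006}. For the game without consolation they constructed the
equilibrium and proved its uniqueness, under an additional assumption on the
curves. They allow any number of classes, so that their theorem is not
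contained in ours. Theorem \ref{thm1} needs no additional assumption on the
curves and covers all consolation prizes in $[0,1)$, and hence the zero-sum
rule. Theorem \ref{thm2} with $c=0$ shows that, without consolation too,
continuity and strict monotonicity of the curves do not by themselves ensure
uniqueness.

\subsection{Discontinuous games and reflection}

Existence will follow in a routine way from a theorem of Reny \cite{reny1999}.
Uniqueness is more delicate, even for identical players: the closely related
all-pay auction with three or more identical bidders has a continuum of
asymmetric equilibria \cite{baye1996}.

As in Refs.~\cite{hilhorst2017,alpern2019}, we describe a strategy by the
distribution of the player's result after elimination. We exclude atoms and
gaps by arguments that are standard for all-pay auctions \cite{baye1996}. In
logarithmic variables the equilibrium conditions then become a reflection
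problem of the kind introduced by Skorokhod \cite{skorokhod1961}, with unknown
parameters that are fixed by one integral constraint per player. From the
theory of reflection we borrow the idea of a quadratic estimate
\cite{tanaka1979} and that of comparing solutions with ordered inputs
\cite{kella1996}. The usual theorems do not apply, since our reflection matrix
has a zero diagonal, and we prove what we need. The main step is the comparison
of two equilibria with {\it different\,} parameters in section \ref{sectwo}.

\section{Expected gain and existence of an equilibrium}

\subsection{Expected gain $u_i(x)$}

For a given profile we set
\begin{equation}
q_j=\int p_j\,\dd\mu_j\,,\qquad
F_j(x)=q_j+\int_{[0,x]}(1-p_j)\,\dd\mu_j\,.
\end{equation}
Thus $q_j$ is the probability that player $j$ is eliminated, and $F_j(x)$ the
probability that he does not survive at a level above $x$. We have $F_j(1)=1$.
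Also $F_j(0)>0$, since $q_j=0$ only when $\mu_j$ is the Dirac mass $\delta_0$.
We abbreviate
\begin{equation}
\Pi_i(x)=\prod_{j\neq i}F_j(x),\qquad Q_i=\prod_{j\neq i}q_j\,.
\end{equation}

Let $u_i(x)$ be the expected gain of player $i$ when he selects the level $x$.
If all ties were decided in his favor, this gain would be
\begin{equation}
U_i(x)=\big(1-p_i(x)\big)\Pi_i(x)+c_i\,p_i(x)\,Q_i\,.
\end{equation}
Hence $u_i(x)\leq U_i(x)$, with equality if no opponent has an atom at $x$. If
an opponent has an atom at $x<1$, the inequality is strict, because all
$F_j(x)$ are positive and a tie for first place has positive probability.
Furthermore
\begin{equation}
U_i(1)=c_iQ_i<\Pi_i(0)=U_i(0).
\label{ends}
\end{equation}
Since $U_i$ is right-continuous and the atoms are countable, it follows that
$\sup u_i=\sup U_i$, and that this supremum is approached at levels where no
opponent has an atom.

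\subsection{Existence}
\label{secexist}

We use the following consequence of Corollary 5.2 of Ref.~\cite{reny1999}.
A game with compact Hausdorff spaces of pure strategies and bounded measurable
payoffs has a mixed equilibrium if, for the weak topology on mixed strategies,

(a) the sum of the expected gains is upper semicontinuous;

(b) for every profile and every $\varepsilon>0$, each player has a strategy
that secures him his gain at that profile minus $\varepsilon$, against all
sufficiently nearby strategies of his opponents.

In our game the sum of the gains is $1-(1-\sum_jc_j)\prod_jq_j$, which is
continuous. For (b), let player $i$ select a level $x$ at which no opponent has
an atom and such that $u_i(x)>\sup u_i-\varepsilon$. His payoff is a bounded
function of the opponents' levels, continuous outside the null set where one of
them equals $x$. Its expectation is therefore continuous at the given
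strategies of the opponents. This proves (b), and an equilibrium exists.

\section{Equations for the Nash equilibria}

In this section the number of classes is arbitrary.

\subsection{Atoms and supports}

Consider an equilibrium, with expected gains $v_i$. Then $v_i=\sup U_i$, and
$u_i=U_i=v_i$ holds $\mu_i$-almost everywhere. By (\ref{ends}) nobody has an
atom at $1$, and by the strict inequality noted above no two players have an
atom at the same level. In terms of the odds of elimination
\begin{equation}
r_i(x)=\frac{p_i(x)}{1-p_i(x)}
\end{equation}
the inequality $U_i\leq v_i$ reads
\begin{equation}
\Pi_i(x)\leq v_i+(v_i-c_iQ_i)\,r_i(x),\qquad 0\leq x<1,
\label{basic}
\end{equation}
with equality $\mu_i$-almost everywhere. By (\ref{ends}) we have $v_i>c_iQ_i$,
so the right-hand side is continuous, strictly increasing, and unbounded. As
$\Pi_i\leq1$, the largest point $b$ of the union of the supports is less than
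$1$. It is positive, because the players cannot all have an atom at $0$.
The strict increase also implies that
\begin{equation}
\begin{array}{c}
\text{if (\ref{basic}) is an equality at some $x>0$,}\\
\text{then $\Pi_i$ is not constant on any $[x',x]$ with $x'<x$.}
\end{array}
\label{left}
\end{equation}

Suppose that player $j$ has an atom at $x>0$. For every $i\neq j$ the function
$\Pi_i$ then jumps at $x$, so that (\ref{basic}) is strict on some interval
$[x',x)$. No opponent of $j$ has any mass in $[x',x]$, and $\Pi_j$ is constant
there, which contradicts (\ref{left}). Hence atoms can occur only at $0$, the
$F_j$ are continuous on $[0,1]$, and (\ref{basic}) is an equality on all of
$\supp\mu_i$.

By (\ref{left}), each positive point of $\supp\mu_i$ is a limit from the left
of points in the supports of the other players. Since supports are closed,
their union has no gap in $[0,b]$, and
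\begin{equation}
\text{every $x\in[0,b]$ belongs to the supports of at least two players.}
\label{twoactive}
\end{equation}

\subsection{The equations}

We normalize all quantities by their values at $x=0$ and define
\begin{equation}
G_j(x)=\frac{F_j(x)}{F_j(0)}\,,\qquad
\theta_j=\frac{q_j}{F_j(0)}\,,\qquad
\Lambda_j=\frac{v_j}{\Pi_j(0)}\,,
\end{equation}
as well as
\begin{equation}
\gamma_j=c_j\prod_{k\neq j}\theta_k\,,\qquad
P_j(x)=\Lambda_j+(\Lambda_j-\gamma_j)\,r_j(x).
\label{defP}
\end{equation}
Note that $\theta_j<1$ if and only if player $j$ has an atom at $0$, and that
$q_j=\int r_j\,\dd F_j$. We have therefore shown that for all $j$:

\begin{itemize}
\item[(E1)] $G_j$ is continuous, nondecreasing, constant near $1$, and
$G_j(0)=1$;
\item[(E2)] $\prod_{k\neq j}G_k\leq P_j$ on $[0,1)$, with equality on the
support of $\dd G_j$;
\item[(E3)] $\int r_j\,\dd G_j=\theta_j$;
\item[(E4)] $0\leq\theta_j\leq1\leq\Lambda_j$; at most one player has
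$\theta_j<1$, and such a player has $\Lambda_j=1$.
\end{itemize}

Conversely, every solution of (E1)--(E4) yields an equilibrium, namely
\begin{equation}
\mu_j=\frac{(1-\theta_j)\,\delta_0+(1+r_j)\,\dd G_j}{G_j(1)}\,,
\qquad\text{with gains}\quad
v_j=\frac{\Lambda_j}{\prod_{k\neq j}G_k(1)}\,.
\label{recover}
\end{equation}
Indeed, by (E3) this measure has mass one, and it gives $q_j=\theta_j/G_j(1)$
and $F_j=G_j/G_j(1)$. Then (E2), (E4), and (\ref{ends}) say that $U_j\leq v_j$
everywhere, with equality $\mu_j$-almost everywhere. Ties have probability zero
by (E1) and (E4), so that $\mu_j$ is a best reply.

It will be convenient to use
\begin{equation}
g_j=\log G_j\,,\qquad h_j=\log P_j\,,\qquad y_j=h_j-\sum_{k\neq j}g_k\,.
\end{equation}
We call $y_j$ the {\it slack\,} of player $j$. It is nonnegative, vanishes on
$\supp\mu_j$, and starts at $y_j(0)=\log\Lambda_j$. In particular $\dd g_j=0$
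on the set $\{y_j>0\}$. Here and below, relations between differentials are
relations between measures. We also set
\begin{equation}
\tau_j=\Lambda_j\theta_j\,,\qquad\text{so that}\quad
\Lambda_j=\max(\tau_j,1),\quad\theta_j=\min(\tau_j,1).
\end{equation}

Three elementary facts will be used repeatedly.

\begin{itemize}
\item[(F1)] A continuous function that is nonnegative at $0$, and nondecreasing
on every interval on which it is negative, is never negative.
\item[(F2)] If $y\geq0$ is continuous and locally of bounded variation, then
the restriction of $\dd y$ to $\{y=0\}$ vanishes. Indeed, the increments of $y$
over the components of $\{y>0\}\cap[x,x']$ add up to $y(x')-y(x)$, so that this
restriction gives mass zero to every interval $[x,x']$.
\item[(F3)] Let $h=\log[\Lambda+(\Lambda-\gamma)r]$ and
$\tilde h=\log[\tilde\Lambda+(\tilde\Lambda-\tilde\gamma)r]$ be formed with the
same odds $r$. If $\Lambda\geq\tilde\Lambda\geq1$ and
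$0\leq\gamma\leq\tilde\gamma<1$, then $h-\tilde h$ is nonnegative and
nondecreasing. This is because $h=\log\Lambda+\log[1+(1-\gamma/\Lambda)r]$ and
$\gamma/\Lambda\leq\tilde\gamma/\tilde\Lambda$.
\end{itemize}

\subsection{The numbers $\tau_j$ determine the equilibrium}
\label{sectau}

Whenever we compare two equilibria, we mark the second one by a tilde and write
\begin{equation}
\Delta_j=g_j-\tilde g_j\,,\qquad \beta=\min(b,\tilde b).
\end{equation}
Suppose that $\tau_j=\tilde\tau_j$ for all $j$. Then $h_j=\tilde h_j$, and
$y_j-\tilde y_j=\Delta_j-D$ with $D=\sum_k\Delta_k$. Hence
\[
(\Delta_j-D)\,\dd\Delta_j=-y_j\,\dd\tilde g_j-\tilde y_j\,\dd g_j\leq0 .
\]
Summing on $j$ and integrating from $0$ to $x$ we obtain
\begin{equation}
\sum_j\Delta_j(x)^2\leq D(x)^2.
\label{cone}
\end{equation}
Let $x\leq\beta$. By (\ref{twoactive}) there are two players with
$\tilde y_j(x)=0$, and both have $\Delta_j(x)\geq D(x)$. This contradicts
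(\ref{cone}) if $D(x)>0$. Exchanging the equilibria excludes $D(x)<0$. So
$D(x)=0$, and by (\ref{cone}) all $\Delta_j$ vanish on $[0,\beta]$. In one of
the equilibria the $G_j$ are constant beyond $\beta$, and by (E3) the same then
holds in the other. The two equilibria coincide.

\subsection{Players of the same class}
\label{secsame}

Let $i$ and $j$ be two players of the same class in one equilibrium, labeled so
that $\tau_i\geq\tau_j$. Then $\Lambda_i\geq\Lambda_j$ and
$\theta_i\geq\theta_j$, whence $\gamma_i\leq\gamma_j$. By (F3) the function
$\eta=h_i-h_j$ is nonnegative and nondecreasing. Consider
\begin{equation}
y_i-y_j=\eta+g_i-g_j\,.
\end{equation}
On an interval where this is negative we have $y_j>0$, so that $g_j$ is
constant and $y_i-y_j$ is nondecreasing. By (F1) we get $y_i\geq y_j$
everywhere. On $\{y_i=0\}$ both slacks therefore vanish, and (F2) gives
$\dd g_j=\dd g_i+\dd\eta$ there. Outside this set $\dd g_i=0$. It follows that
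$\dd g_i\leq\dd g_j$, hence $g_i\leq g_j$ and $\dd G_i\leq\dd G_j$.

Since $\theta_i\geq\theta_j$ and the odds are positive on $(0,1)$, condition
(E3) now forces $G_i=G_j$ and $\theta_i=\theta_j$. Thus $\mu_i=\mu_j$, and
consequently $\Lambda_i=\Lambda_j$. By (E4) the common value of $\theta_i$ and
$\theta_j$ is $1$: only a player who is alone in his class can have an atom.

If there is a single class, then all $\theta_j=1$, and all slacks vanish on
$[0,b]$, so that all $\Lambda_j=1$. By section \ref{sectau} the equilibrium is
unique. It is given by $G^{N-1}=1+(1-c)r$ on $[0,b]$, which is the solution of
Ref.~\cite{alpern2019}. For $p(x)=x$ and $c=1/N$, condition (E3) gives
$G(b)^{N-1}=N$ and $b=N/(N+1)$, and (\ref{recover}) reduces to (\ref{fstar}).

\section{Two classes of players}
\label{sectwo}

Let there now be $m\geq1$ players of class $A$ and $n\geq1$ of class $B$, with
$m+n=N$. By section \ref{secsame} we may label all quantities by the class.
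The slacks are
\begin{equation}
y_A=h_A-(m-1)g_A-ng_B\,,\qquad y_B=h_B-mg_A-(n-1)g_B\,.
\label{slacks}
\end{equation}
By (\ref{twoactive}) we have $\min(y_A,y_B)=0$ on $[0,b]$. If $m=1$, then
$\supp\mu_B=[0,b]$ and $y_B$ vanishes on this whole interval; similarly for
class $A$ if $n=1$. Moreover,
\begin{equation}
(m-1)\,\dd g_A\leq\dd h_A\,,\qquad (n-1)\,\dd g_B\leq\dd h_B
\qquad\text{on }[0,1).
\label{speed}
\end{equation}
The first inequality follows from (F2) on $\{y_A=0\}$ and from $\dd g_A=0$
elsewhere, and the second in the same way.

\subsection{Ordering of the parameters}

The pair $(\tau_A,\tau_B)$ is confined to a curve. If $m,n\geq2$, then
$\theta_A=\theta_B=1$ and one of the slacks vanishes at $0$, so that
$\min(\tau_A,\tau_B)=1$. If $m=1<n$, then $\tau_B=1$, and if $n=1<m$, then
$\tau_A=1$. If $m=n=1$, then $\Lambda_A=\Lambda_B=1$ and
$\max(\tau_A,\tau_B)=1$ by (E4).

In none of these cases can both parameters be strictly larger in one
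equilibrium than in another. Any two equilibria may therefore be labeled so
that
\begin{equation}
\tau_A\geq\tilde\tau_A\,,\qquad \tau_B\leq\tilde\tau_B\,.
\label{order}
\end{equation}
Since only a class of size one can have $\theta<1$, we have
$\gamma_A=c_A\theta_B$ and $\gamma_B=c_B\theta_A$. Hence, by (F3), the two
functions
\begin{equation}
\eta_A=h_A-\tilde h_A\,,\qquad \eta_B=\tilde h_B-h_B
\end{equation}
are nonnegative and nondecreasing. Condition (\ref{order}) is unchanged if we
exchange the two classes and at the same time the two equilibria. We call this
the {\it mirror symmetry.}

\subsection{Comparison of two equilibria}

We first show that the slacks are ordered:
\begin{equation}
y_A\geq\tilde y_A\quad\text{and}\quad y_B\leq\tilde y_B
\qquad\text{on }[0,\beta].
\label{slackorder}
\end{equation}
On this interval $y_A$ and $y_B$ are the positive and negative parts of
$z=y_A-y_B$, and likewise in the second equilibrium. So it suffices to prove
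that
\begin{equation}
z-\tilde z=\eta_A+\eta_B+\Delta_A-\Delta_B
\end{equation}
is nonnegative. This is true at $x=0$. At a point where $z<\tilde z$ we have
$z<0$ or $\tilde z>0$. In the first case $y_B>0=y_A$ on a neighborhood of that
point in $[0,\beta]$. This requires $m\geq2$. On that neighborhood $\dd g_B=0$
and, by (\ref{slacks}) and (\ref{speed}),
\[
(m-1)\,\dd g_A=\dd h_A\geq\dd\tilde h_A\geq(m-1)\,\dd\tilde g_A\,.
\]
Hence $\dd\Delta_A\geq0\geq\dd\Delta_B$, and $z-\tilde z$ is nondecreasing
there. The case $\tilde z>0$ is the mirror image of this one. Now (F1) yields
(\ref{slackorder}).

Next we introduce $\psi=\eta_B+(n-1)\Delta_B$. By (\ref{slacks}),
\begin{equation}
\tilde y_B-y_B=\psi+m\Delta_A\,.
\label{psi}
\end{equation}
We claim that
\begin{equation}
\psi\ \text{ is nondecreasing on }[0,\beta].
\label{psimono}
\end{equation}
To see this we divide $[0,\beta]$ into three Borel sets.

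(i) On $\{\tilde y_B>0\}$ we have $\dd\tilde g_B=0$, hence $\dd\Delta_B\geq0$
and $\dd\psi\geq0$.

(ii) On $\{\tilde y_B=0,\ y_A>0\}$ we have $y_B=0$ by (\ref{slackorder}), so
that $\dd\psi=-m\,\dd\Delta_A$ by (\ref{psi}) and (F2). This is nonnegative
because $\dd g_A=0$.

(iii) On $\{\tilde y_B=0,\ y_A=0\}$ all four slacks vanish by
(\ref{slackorder}). Again $\dd\psi=-m\,\dd\Delta_A$, and (F2) gives
\[
(m-1)\,\dd\Delta_A+n\,\dd\Delta_B=\dd\eta_A\,,\qquad
m\,\dd\Delta_A+(n-1)\,\dd\Delta_B=-\dd\eta_B\,.
\]
Eliminating $\dd\Delta_B$ we find
$(N-1)\,\dd\Delta_A=-n\,\dd\eta_B-(n-1)\,\dd\eta_A\leq0$.
This establishes (\ref{psimono}).

\subsection{Completing the proof}

It remains to bring in the constraints (E3). Let
\begin{equation}
x_A=\max\supp\mu_A\,,\qquad x_B=\max\supp\tilde\mu_B\,.
\end{equation}
The mirror symmetry exchanges these two numbers, so we may suppose that the
labels in (\ref{order}) were chosen such that $x_A\leq x_B$. We set
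$w=\min(b,x_B)$ and note that $x_A\leq w\leq\beta$.

Beyond $x_A$ the function $g_A$ is constant. By (\ref{speed}) the function
\[
\psi+y_B=\tilde h_B-(n-1)\tilde g_B-mg_A
\]
is therefore nondecreasing on $[w,x_B]$. At $w$ it is at least $\psi(w)$. At
$x_B$ it equals $-m\Delta_A(x_B)$, by (\ref{psi}) and because
$\tilde y_B(x_B)=0$. Together with (\ref{slackorder}), (\ref{psi}), and
(\ref{psimono}) this gives
\begin{equation}
-m\Delta_A(x)\leq\psi(x)\leq\psi(w)\leq-m\Delta_A(x_B),\qquad 0\leq x\leq w.
\label{chain}
\end{equation}
On $[w,x_B]$ the function $\Delta_A$ is nonincreasing. Hence
$\Delta_A(x_B)\leq\Delta_A(x)$ for all $x\leq x_B$. This says that
$G_A(x)/G_A(x_B)\geq\tilde G_A(x)/\tilde G_A(x_B)$, and for $x=0$ that
$G_A(x_B)\leq\tilde G_A(x_B)$. Consequently
\begin{equation}
G_A(x_B)-G_A(x)\leq\tilde G_A(x_B)-\tilde G_A(x),\qquad 0\leq x\leq x_B\,.
\label{tails}
\end{equation}
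Integrating (E3) by parts, and using (\ref{tails}) and (\ref{order}), we obtain
\begin{align}
\theta_A&=\int_0^{x_B}\big[G_A(x_B)-G_A\big]\,\dd r_A
\leq\int_0^{x_B}\big[\tilde G_A(x_B)-\tilde G_A\big]\,\dd r_A\nonumber\\
&=\int_0^{x_B}r_A\,\dd\tilde G_A\leq\tilde\theta_A\leq\theta_A\,.
\end{align}
All these inequalities must be equalities. Since $r_A$ is strictly increasing,
(\ref{tails}) is an equality for every $x\leq x_B$, and $\tilde G_A$ is
constant beyond $x_B$. As $G_A(0)=\tilde G_A(0)=1$, we conclude that
$G_A=\tilde G_A$ and $\theta_A=\tilde\theta_A$, that is, $\mu_A=\tilde\mu_A$.

We turn to class $B$, and suppose first that $n\geq2$. Since $\Delta_A=0$, the
chain (\ref{chain}) shows that $\psi=0$ on $[0,w]$. At $x=0$ this gives
$\Lambda_B=\tilde\Lambda_B$. Also $\gamma_B=c_B\theta_A=\tilde\gamma_B$, so
that $\eta_B=0$, and therefore $G_B=\tilde G_B$ on $[0,w]$. By the definition
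of $w$, one of these two functions is constant beyond $w$. Since both satisfy
(E3) with right-hand side $1$, so is the other. Hence $\mu_B=\tilde\mu_B$.

If $n=1$, then $[0,b]=\supp\mu_A=[0,\tilde b]$, and $y_A=\tilde y_A=0$ on this
interval. By (\ref{slacks}) we have $\Delta_B=\eta_A$ there, which is
nonnegative and nondecreasing. So $\dd G_B\geq\dd\tilde G_B$, whereas
$\theta_B\leq\tilde\theta_B$ by (\ref{order}). Condition (E3) forces equality
in both, and again $\mu_B=\tilde\mu_B$.

Any two equilibria thus coincide. Together with sections \ref{secexist} and
\ref{secsame} this proves Theorem \ref{thm1}.

\subsection{One player against $N-1$ identical opponents}

For $m=1$ and $n=N-1\geq2$ the equilibrium can be written down for arbitrary
risk curves. On $[0,b]$ we have $y_B=0$, and (\ref{slacks}) gives
\[
\tfrac{n-1}n\,y_A=g_A-\big(h_B-\tfrac{n-1}n\,h_A\big).
\]
So $g_A$ starts at $0$, stays above the function in parentheses, and increases
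only where it touches that function. By Skorokhod's formula
\cite{skorokhod1961} it is a running maximum:
\begin{equation}
g_A(x)=\max_{0\leq s\leq x}\Big[h_B(s)-\frac{n-1}n\,h_A(s)\Big]^+,\qquad
g_B(x)=\frac{h_B(x)-g_A(x)}{n-1}\,,
\label{explicit}
\end{equation}
for $0\leq x\leq b$, where $[\,\cdot\,]^+$ is the positive part. Since
$\tau_B=1$, the only unknowns are $\tau_A$ and $b$.

Conversely, for any $\tau_A\geq0$ and $b\in(0,1)$ the functions
(\ref{explicit}), continued as constants beyond $b$, satisfy (E1), (E2), and
(E4). Here $g_B$ is nondecreasing because the increments of $g_A$ do not exceed
those of $h_B$. By Theorem \ref{thm1}, the two equations (E3) therefore have
exactly one solution $(\tau_A,b)$, and (\ref{recover}) gives the strategies.
For $N=2$ the counterpart of (\ref{explicit}) is $g_A=h_B$ and $g_B=h_A$.

\subsection{A weaker player in the large-$N$ limit}

As an application we perturb the game of Ref.~\cite{hilhorst2017}. Let $N\geq3$
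and all $c_j=1/N$. The $n=N-1$ players of class $B$ keep the odds $r=x/(1-x)$,
while player $A$ has the odds $\kappa r$, with $\kappa>0$. We ask for which
$\kappa$ he takes no risk at all, that is, $\mu_A=\delta_0$.

In such an equilibrium $\tau_A=0$, $G_A=1$, and $\gamma_B=0$, so that
$G_B^{\,n-1}=1+r$ on $[0,b]$. Condition (E3) for class $B$ says that
$\zeta=G_B(b)$ is the unique root larger than $1$ of
\begin{equation}
\zeta^n=1+n\zeta .
\label{zeta}
\end{equation}
Class $B$ thus plays the equilibrium of the $n$-player game without consolation
\cite{sakaguchi1978,alpern2019}. The only remaining condition is (E2) for
player $A$, namely $(1+r)^{n/(n-1)}\leq1+(n/N)\kappa r$ on $[0,b]$. By
convexity in $r$ it holds if and only if it holds at $x=b$. Using (\ref{zeta})
and Theorem \ref{thm1}, we find that the unique equilibrium has
$\mu_A=\delta_0$ if and only if
\begin{equation}
\kappa\geq\kappa_N\equiv\frac{N\zeta}{N-2+1/\zeta}\,.
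\end{equation}
By (\ref{recover}), the expected gain of player $A$ is then
$v_A=1/(1+n\zeta)$. Equation (\ref{zeta}) implies $n<\zeta^{n-1}<n+1$, so that
as $N\to\infty$
\begin{equation}
\begin{aligned}
\kappa_N&=1+\frac{1+\log N}N+{\cal O}\Big(\frac{\log^2N}{N^2}\Big),\\
Nv_A&=1-\frac{\log N}N+{\cal O}\Big(\frac{\log^2N}{N^2}\Big).
\end{aligned}
\end{equation}
For large $N$ the strategy (\ref{fstar}) is concentrated near $x=1$. A relative
handicap of order $N^{-1}\log N$ in the odds is enough to move a player from
there to $x=0$, where he retains almost all of the fair share $1/N$.

\section{Three classes of players}

We now prove Theorem \ref{thm2}. Let $N=3$ and $c_j=c\in[0,\frac13]$. In this
section all functions are written in the variable $t=x/(1-x)\in[0,\infty)$.
Specifying a risk curve amounts to specifying odds $r_j(t)$ that are
continuous, strictly increasing, unbounded, and zero at $t=0$. We set
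\begin{equation}
T=100,\qquad \epsilon=2/T^2,\qquad t_0=1/100,
\end{equation}
and
\begin{equation}
r_1(t)=\epsilon t,\qquad r_2(t)=t,\qquad 0\leq t\leq T.
\end{equation}
The odds $r_3$, and the continuation of all odds beyond $T$, will be
constructed along with the first equilibrium.

\subsection{An equilibrium without atoms}

We take $\theta_1=\theta_2=\theta_3=1$, $\Lambda_1=\frac32+c$, and
$\Lambda_2=\Lambda_3=1$. Then (E4) holds and
\begin{equation}
P_1=\tfrac32+c+\tfrac32r_1\,,\qquad P_2=1+(1-c)r_2\,,\qquad P_3=1+(1-c)r_3\,.
\label{threeP}
\end{equation}
Let $K=P_2(t_0)$ and $L=P_1(t_0)/K$, so that $1<K\leq1.01$ and $1<L<2$. For a
$t_1\in(t_0,T)$ to be chosen below, we define
\begin{equation}
\begin{array}{l|ccc}
 & G_1 & G_2 & G_3\\ \hline
\rule{0pt}{3ex}0\leq t\leq t_0 & 1 & 1+(L-1)t/t_0 & P_2\\[1mm]
t_0\leq t\leq t_1 & P_2/K & P_1/K & K\\[1mm]
t_1\leq t\leq T & P_2/G_3 & P_1(t_1)/K & KP_1/P_1(t_1)
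\end{array}
\end{equation}
These functions are continuous and nondecreasing, because $P_2/P_1$ is strictly
increasing. The product $G_1G_2$ increases strictly from the value $1$, and we
{\it define\,} $r_3$ on $[0,T]$ by $P_3=G_1G_2$.

On $[0,T]$, condition (E2) then holds with equality for players $2$ and $3$.
For player $1$ it holds with equality on $[t_0,T]$. On $[0,t_0]$, where $G_1$
is constant, the convex function $G_2G_3$ does not exceed the affine function
$P_1$ at the two endpoints, and hence nowhere.

We next estimate the integrals $I_j=\int_0^Tr_j\,\dd G_j$. For player $2$,
\begin{equation}
I_2=\frac{(L-1)t_0}2+\frac3{2K}\,\frac{t_1^2-t_0^2}{T^2}\,.
\end{equation}
This is less than $0.01$ for $t_1=t_0$ and larger than $1$ for $t_1=T$. We fix
$t_1$ by requiring $I_2=1$, which implies $t_1^2/T^2\geq0.66$. For player $1$
we have $\dd G_1\leq\dd t/K$, so that
\begin{equation}
I_1\leq\epsilon T^2/(2K)=1/K<1.
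\end{equation}
For player $3$ we have $r_3\,\dd G_3=(G_2-1)\,\dd t\leq\dd t$ on $[0,t_0]$,
while on $[t_1,T]$
\[
(1-c)\,r_3\,\dd G_3\leq G_1G_2\,\dd G_3=G_1\,\dd P_1\leq P_2\,\dd P_1\,.
\]
Since $P_2/(1-c)\leq t+\frac32$, it follows that
\begin{equation}
I_3\leq t_0+\tfrac32\,\epsilon\int_{t_1}^T\big(t+\tfrac32\big)\,\dd t
\leq0.01+0.51+0.045<1.
\end{equation}

The deficits $1-I_1$ and $1-I_3$ are made up on $[T,T+1]$. There we keep $G_2$
constant and let $G_1$ and $G_3$ grow linearly, with slopes $a_1>0$ and
$a_3>0$. We define all three odds on this interval by (\ref{threeP}) and
$P_j=\prod_{k\neq j}G_k$. These equalities already hold at $T$, so the odds
remain continuous, and they are strictly increasing. Condition (E3) for players
$1$ and $3$ becomes
\begin{equation}
r_j(T)\,a_j+k_j\,a_1a_3=1-I_j\,,\qquad j=1,3,
\label{slopes}
\end{equation}
with $k_1=G_2(T)/3$ and $k_3=G_2(T)/(2-2c)$. To solve it, put
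$a_j(\omega)=(1-I_j-k_j\omega)/r_j(T)$. The function
$a_1(\omega)a_3(\omega)-\omega$ is positive at $\omega=0$, and negative at the
first $\omega>0$ where one of the $a_j(\omega)$ vanishes. It has a zero in
between, which provides a positive solution of (\ref{slopes}).

Beyond $T+1$ we keep all $G_j$ constant and continue the odds with slope one.
The game is now fully defined. Conditions (E1)--(E4) hold, and (\ref{recover})
is an equilibrium in which no player has an atom.

\subsection{An equilibrium in which player 3 takes no risk}

In the same game we now take $\tilde\Lambda_j=1$ for all $j$,
$\tilde\theta_1=\tilde\theta_2=1$, and $\tilde\theta_3=0$. By (\ref{defP}) we
have $\tilde P_1=1+r_1$, $\tilde P_2=1+r_2$, and $\tilde P_3=P_3$. We set
\begin{equation}
\tilde G_1=1+t,\qquad \tilde G_2=1+\epsilon t,\qquad \tilde G_3=1,
\qquad 0\leq t\leq T,
\end{equation}
and keep these functions constant beyond $T$. Conditions (E1) and (E4) are
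clear, as is (E2) for players $1$ and $2$. Condition (E3) holds because
$\epsilon T^2/2=1$. We are left with (E2) for player $3$, for which it suffices
that
\begin{equation}
(1+t)(1+\epsilon t)\leq P_3(t),\qquad 0\leq t\leq T.
\label{last}
\end{equation}
On $[t_0,T]$ we have $P_3=P_1P_2/G_3^2$, where
\[
P_1P_2\geq\big(\tfrac32+c\big)(1-c)(1+t)\geq\tfrac{11}9(1+t),\qquad
G_3\leq K(1+\epsilon T)<1.04 .
\]
Hence $P_3\geq1.1\,(1+t)$ on this interval, whereas $1+\epsilon t\leq1.02$. On
$[0,t_0]$ the left-hand side of (\ref{last}) is convex, the right-hand side is
affine, and the inequality holds at both endpoints. This proves (\ref{last}).
We have found a second equilibrium, with $\tilde\mu_3=\delta_0$.

By (\ref{recover}) the expected gains of player $3$ in the two equilibria are
\begin{equation}
v_3=\frac1{P_3(T+1)}<\frac1{111}\,,\qquad
\tilde v_3=\frac1{(1+T)(1+\epsilon T)}=\frac1{103.02}\,,
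\end{equation}
which completes the proof of Theorem \ref{thm2}.

\section{Conclusion}

For continuous, strictly increasing risk curves and consolation prizes in
$[0,1)$, the equilibria of the $N$-player silent duel are the solutions of
(E1)--(E4). At least one exists, and each is determined by the $N$ numbers
$\tau_j$. With at most two classes of players there is only one. In particular,
the strategy (\ref{fstar}) of Hilhorst and Appert-Rolland is the only
equilibrium of their game. With three classes neither the strategies nor the
gains need be unique, even in the zero-sum game.

Two questions are left open. Our example has three players, and we have not
determined for which other class sizes several equilibria can occur. Its third
risk curve was moreover designed for the purpose, and we do not know whether
the zero-sum game has a unique equilibrium for any number of classes when the
curves come from a simple family, such as $r_j=\kappa_j\,x/(1-x)$.

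\end{document}
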